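# Limits to posterior consistency in ill-conditioned linear models under shrinkage priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the singular value assumption behind posterior consistency under shrinkage priors can be weakened. Take a Gaussian linear model with known variance, $n$ observations, $p$ predictors and at most $q$ nonzero coefficients, in which every $2q$ columns of the design have singular values between $\kappa\sqrt n$ and $\sqrt n$. Best subset selection has squared error $O\{q\log p/(n\kappa^2)\}$. When $p\to\infty$, $1/q\le\kappa^2\le1/\log p$ and $q\le\kappa^4\min(n,p)$, we construct a design and a coefficient vector for which the posterior has squared error at least of order $q/(n\kappa^4)$. This holds simultaneously for all priors that draw the coefficients independently from a common symmetric unimodal distribution, and for all mixtures of such priors. A rescaled Student's $t$ prior attains this order when $\kappa\le1/\log p$. For the polynomial-tailed priors of Armagan et al. (2013), with their scales and their exponent $\rho\ge1$, uniform consistency breaks down at exactly the order $\kappa^2\asymp1/\log n$, provided $\log p\asymp\log n$, $3q\le p=o(n)$ and $\log n\ll q\ll n/(\log n)^3$.

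## 1. Introduction

Let $y=X\beta^0+\varepsilon$, where $X$ is a fixed $n\times p$ matrix, $\varepsilon\sim N(0,\sigma^2I_n)$ and $\sigma^2$ is known. The vector $\beta^0$ is $q$-sparse, meaning that it has at most $q$ nonzero entries, where $2\le 2q\le p$. All quantities except $\sigma$ may depend on $n$. For $0<\kappa\le1$, let $\mathcal X(q,\kappa)$ be the set of designs satisfying
$$
\kappa^2n\|u\|^2\le\|Xu\|^2\le n\|u\|^2\quad\text{for every $2q$-sparse }u. \tag{1}
$$

Armagan et al. (2013) proved posterior consistency for several shrinkage priors when $p=o(n)$ and all singular values of $X$ are of order $\sqrt n$. They suggested that their results extend to other designs admitting a good estimator, and they asked for theory that excludes classes of priors. Condition (1) is a natural place to examine both points. The $q$-sparse vectors are identifiable exactly when its lower bound holds for some $\kappa>0$, and $\kappa$ is small when groups of predictors are nearly collinear.

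Later positive results impose more than identifiability. Strawn et al. (2014) assume restricted isometry. Song & Liang (2023) require a fixed lower bound on singular values of order much larger than $q$. For priors with exact zeros, Castillo et al. (2015) use an order $(2+\delta)q$, with $\delta>0$ determined by the prior and the design; see also Jiang & Sun (2019). Gao et al. (2020) allow any fixed $\delta>0$, using a design-dependent prior whose tuning depends on $\delta$. In the negative direction, Castillo et al. (2015) and Bhattacharya et al. (2016) show that Laplace priors are suboptimal for normal means, a defect that heavier tails remove. Closest in spirit to our construction is Zhang et al. (2017), who exhibit designs on which coordinate-separable penalized least squares has local minima that predict poorly. Their result does not concern posterior distributions.

We give an obstruction that no choice of tail, scale or hyperprior removes. In the range stated in Theorem 1, a single example forces squared error of order $q/(n\kappa^4)$ on every prior under which the coefficients are conditionally independent with a common symmetric unimodal distribution. The optimal dependence on $\kappa$ is no worse than $\kappa^{-2}$, so all these posteriors can be inconsistent while best subset selection converges at a polynomial rate. We also prove an upper bound that is explicit in $\kappa$. It shows that the fourth power is exact for $\kappa\le1/\log p$, and it locates the consistency threshold for the polynomial-tailed priors of Armagan et al. (2013) under the conditions of Corollary 2.

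## 2. Necessary Conditions for Posterior Consistency

Let $\mathcal U$ be the class of distributions on the line that are symmetric and unimodal about zero, with an atom at zero allowed. Write $\Pi_\mu(\cdot\mid y)$ for the posterior when $\beta_1,\ldots,\beta_p$ are independent with distribution $\mu$. A posterior is *uniformly consistent* over $\mathcal X(q,\kappa)$ if, for each $\epsilon>0$, $E_{\beta^0}\Pi(\|\beta-\beta^0\|>\epsilon\mid y)\to0$ uniformly in $X\in\mathcal X(q,\kappa)$ and $q$-sparse $\beta^0$.

The general lower bound uses three conditions as $n\to\infty$:

(C1) $p\to\infty$;

(C2) $1/q\le\kappa^2\le1/\log p$;

(C3) $q\le\kappa^4\min(n,p)$.

Our benchmark is the following standard fact; compare Raskutti et al. (2011).

**Lemma 1.** *Let $X\in\mathcal X(q,\kappa)$ and let $\hat\beta$ minimize $\|y-X\beta\|$ over $q$-sparse vectors. With probability at least $1-p^{-4q}$,*
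$$\|\hat\beta-\beta^0\|^2\le 96\,\sigma^2q\log p/(n\kappa^2).$$

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Under (C1)–(C3), for all large $n$ there are $X\in\mathcal X(q,\kappa)$ and a $q$-sparse $\beta^0$ with $\|\beta^0\|\le\sigma$ such that, on an event whose probability tends to one,*
$$
\Pi_\mu\Big(\|\beta-\beta^0\|^2\le\frac{c\,\sigma^2q}{n\kappa^4}\ \Big|\ y\Big)\le e^{-q}\quad\text{for every }\mu\in\mathcal U .
$$

Neither the example nor the event depends on $\mu$. The bound therefore survives any choice of $\mu$ based on $q$, $\kappa$, $X$ and $y$, including empirical Bayes estimation over unimodal distributions as in Stephens (2017). It also holds under any hyperprior on $\mu$, since the posterior is then a mixture of the $\Pi_\mu(\cdot\mid y)$. This covers the fully Bayesian horseshoe and beta-binomial spike-and-slab priors with symmetric unimodal slabs. For example, if $p=n$, $q=\lfloor n^{1/2}\rfloor$ and $\kappa=n^{-1/8}$, all these posteriors are inconsistent, whereas Lemma 1 gives squared error $O(n^{-1/4}\log n)$.

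The idea is as follows. The true mean has a second, almost exact, representation by $q+m$ other columns, where $m\asymp\kappa^2q$. Their coefficients are less precisely determined, so this representation gains a constant Occam factor (MacKay, 1992) per coefficient. If the prior charges $L$ units of log probability for a nonzero coefficient, rejecting the false representation requires $mL\gtrsim q$, that is, $L\gtrsim\kappa^{-2}$. Such a charge erases a signal of squared norm $qL/(n\kappa^2)$ lying in a weak direction of the design.

### 2.1. Student's $t$, Generalized Double Pareto and Horseshoe-like Priors

Let the $\beta_j$ be independent with density $f(\cdot/s)/s$, where $f$ is a fixed symmetric unimodal density and, for some $\alpha,c_1,c_2>0$,
$$
c_1|x|^{-\alpha-1}\le f(x)\le c_2|x|^{-\alpha-1}\qquad(|x|\ge1). \tag{2}
$$
The priors in Theorems 3–5 of Armagan et al. (2013) have this form with $\alpha>2$. Their scales are
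$$
s=C\,p^{-1/2}n^{-\rho/2}(\log n)^{-h},\qquad C,\rho>0, \tag{3}
$$
with $h=1$ for the Student's $t$ and generalized double Pareto priors and $h=1/2$ for the horseshoe-like priors. These priors fail already when $\kappa$ decreases logarithmically, even on designs for which ordinary least squares is consistent.

**Theorem 2.** *Let $f$ satisfy (2), fix $\nu>0$, and suppose that $3q\le p=o(n)$, $q/\log n\to\infty$ and $q=o(n/\log n)$. There are a constant $c>0$ and, for all large $n$, a design $X\in\mathcal X\{q,(c/\log n)^{1/2}\}$ and a $q$-sparse $\beta^0$ of bounded norm such that:*

*(i) $X$ has full column rank, all but at most two of its singular values equal $\sqrt n$, and the mean squared error of ordinary least squares tends to zero;*

*(ii) on an event whose probability tends to one, $\Pi(\|\beta-\beta^0\|\le\sigma/2\mid y)\le e^{-q}$ for every scale $s\in[n^{-\nu},\sigma q^{-1/2}]$.*

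For large $n$, the interval in (ii) contains the scale (3) if $\nu=1+\rho$. Thus two exceptional singular values suffice to overturn the conclusions of Theorems 3–5 of Armagan et al. (2013), with all their other assumptions in force.

### 2.2. Attaining the Bounds

Put $\tau=s\sqrt n/\sigma$ and $\ell=\log(1/\tau)$. The next result is nonasymptotic. It allows $p>n$ and places no bound on the size of $\beta^0$.

**Theorem 3.** *Let $f$ satisfy (2), and fix $\gamma\in(0,\alpha)$ with $\gamma\le2$. There are $M,c>0$, depending only on $f$ and $\gamma$, such that if $p\tau^\gamma\le1$ and $\kappa^2\ell\ge M$, then for every $X\in\mathcal X(q,\kappa)$ and every $q$-sparse $\beta^0$,*
$$
E_{\beta^0}\Pi\Big[\|\beta-\beta^0\|^2>\frac{M\sigma^2q}{n}\Big\{\frac{\ell}{\kappa^2}+\frac{(\log p)^2}{\ell\kappa^4}\Big\}\ \Big|\ y\Big]\le\exp\{-c\ell(1+\kappa^2q)\}.
$$

**Corollary 1.** *Suppose that $p\to\infty$ and $\kappa\le1/\log p$. Any prior satisfying (2), scaled so that $\ell=M/\kappa^2$, has squared contraction rate $q/(n\kappa^4)$ uniformly over $\mathcal X(q,\kappa)$. Under (C2) and (C3), this order is optimal among mixtures of priors $\mu^{\otimes p}$ with $\mu\in\mathcal U$.*

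*If $p\ge n$, $\kappa\le1/\log p$ and $n^{1/3}\le q\le n/(\log p)^2$, then some such mixture has a uniformly consistent posterior if and only if $n\kappa^4/q\to\infty$.*

**Corollary 2.** *Let $f$ satisfy (2) with $\alpha>2$, and use the scale (3) with $\rho\ge1$. Suppose that $\log p\asymp\log n$, $3q\le p=o(n)$, $q/\log n\to\infty$ and $q=o\{n/(\log n)^3\}$. There are constants $0<c_*<c^*$ such that the posterior is uniformly consistent over $\mathcal X(q,\kappa)$ if $\kappa^2\ge c^*/\log n$, and is not if $\kappa^2\le c_*/\log n$. In the first case it is strongly consistent along every sequence of such designs and $q$-sparse coefficient vectors.*

## 3. Final Remarks

A consistent estimator is not enough to transfer consistency to a shrinkage posterior. Best subset selection needs only $n\gg q\kappa^{-2}\log p$. In the setting of the second part of Corollary 1, the best conditionally independent prior of the kind considered needs $n\gg q\kappa^{-4}$, even when $q$ and $\kappa$ are known.

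The lower bounds concern worst-case designs, and we have not optimized their constants. The columns in Theorem 1 have unequal lengths, and its proof uses this. That theorem does not cover priors with a hard cap on the model size, or priors whose covariance is built from the design, such as $g$-priors. We have not determined the exact optimal rate when $1/\log p\ll\kappa\ll1$, nor the threshold in Corollary 2 when $\rho<1$.

## 4. Technical Details

Throughout, let $\theta=\sqrt n\beta/\sigma$, $A=X/\sqrt n$ and $Y=y/\sigma$, so that $Y=A\theta^0+z$ with $z\sim N(0,I_n)$. The class $\mathcal U$ is invariant under rescaling, and from now on $\mu$ denotes the distribution of $\theta_j$. In the setting of (2), it has density $f_\tau=f(\cdot/\tau)/\tau$.

*Proof of Lemma 1.* The inequality $\|y-X\hat\beta\|\le\|\varepsilon\|$ gives $\|X(\hat\beta-\beta^0)\|\le2\max_{|T|=2q}\|P_T\varepsilon\|$, where $P_T$ projects on the columns indexed by $T$. We have $\mathrm{pr}(\chi^2_d\ge x)\le e^{-x/4}$ for $x\ge8d$ (Laurent & Massart, 2000). Take $x=24q\log p$, sum over at most $p^{2q}$ sets, and apply (1). ∎

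Both lower bounds use one construction. Fix $K\ge5$, $B\ge1$, $a\ge8$ and an integer $1\le m\le q$. Let $S$ and $T$ be disjoint index sets of sizes $q$ and $q+m$. For $u\in\mathbb R^{S\cup T}$ and $(x,w)\in\mathbb R^2$, define vectors in $\mathbb R^{2q+m+2}$ by
$$
Du=(u_S,\ u_T/B,\ 0,\ 0),\qquad W(x,w)=\big(x1_S,\ w1_T/B,\ -\sqrt m\,(x+Kw),\ -\sqrt q\,w/a\big).
$$
Let $P$ project on the orthogonal complement of the range of $W$, and put $A_1=PD$. Then
$$
\|A_1u\|^2=\min_{x,w}\Big\{\|u_S-x1_S\|^2+\frac{\|u_T-w1_T\|^2}{B^2}+m(x+Kw)^2+\frac{qw^2}{a^2}\Big\}. \tag{4}
$$

For $\mu\in\mathcal U$, let $g_1$ and $g_B$ be the densities of $\mu*N(0,1)$ and $\mu*N(0,B^2)$. They are symmetric and unimodal, since convolution preserves this property. Symmetry of $\mu$ and $\cosh\ge1$ give $g_B(x)\ge g_B(0)\exp\{-x^2/(2B^2)\}$, and likewise for $g_1$. Define
$$
L=\log\frac{g_B(0)}{g_B(2a)},\qquad\Gamma=\log\frac{g_1(0)\,g_B(2a)}{g_B(0)\,g_1\{(K-2)a\}}.
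$$

**Lemma 2.** *(i) We have $\|A_1u\|\le\|u\|$ for all $u$, and $\|A_1u\|^2\ge m\|u\|^2/(14K^2B^2q)$ for $2q$-sparse $u$.*

*(ii) Let $Y=A_1\theta^0+z$ with $\theta^0=(Ka1_S,0_T)$. On the event $\mathcal E=\{\|z\|^2\le4q,\ \max_j|z_j|\le a/(2B)\}$, every $\mu\in\mathcal U$ satisfies*
$$
\Pi_\mu\big(\|\theta-\theta^0\|\le a\sqrt q/2\mid Y\big)\le2B(K+1)^2a^2\exp\big\{-(\Gamma-8)q+\min(mL,\ 4mK^2a^2-qL)\big\}. \tag{5}
$$

*Proof.* (i) The upper bound follows by taking $x=w=0$ in (4). For any $x,w$, let $Q=\|u_S-x1_S\|^2+\|u_T-w1_T\|^2$. Then
$$
\|u\|^2\le2Q+6q\max(x^2,w^2). \tag{6}
$$
A $2q$-sparse $u$ has at least $m$ zero entries, so $Q\ge m\min(x^2,w^2)$. Also $\max(|x|,|w|)\le|x+Kw|+K\min(|x|,|w|)$. Hence $m\max(x^2,w^2)\le2m(x+Kw)^2+2K^2Q$, and (6) gives
$$\|u\|^2\le(14K^2q/m)\{Q+m(x+Kw)^2\}.$$
Comparison with (4) proves the lower bound.

(ii) As a function of $\theta$, the likelihood is proportional to
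$$
\int\exp\{-\|D(\theta-\theta^0)-z-W(x,w)\|^2/2\}\,dx\,dw .
$$
The integrand and the prior define a joint distribution of $(\theta,x,w)$ whose $\theta$-marginal is the posterior. Writing $z',z''$ for the last two entries of $z$, its $(x,w)$-marginal has density proportional to
$$
F(x,w)=\prod_{j\in S}g_1(Ka+x+z_j)\prod_{j\in T}g_B(w+Bz_j)\,\exp\Big[-\frac{\{\sqrt m(x+Kw)-z'\}^2+(\sqrt q\,w/a-z'')^2}{2}\Big].
$$

Given $\theta$, the vector $W(x,w)$ is the projection of $D(\theta-\theta^0)-z$ on the range of $W$ plus a two-dimensional standard normal vector. The latter has norm at most 2 with probability above $1/2$. So if $\|\theta-\theta^0\|\le a\sqrt q/2$, then with conditional probability at least $1/2$,
$$\|W(x,w)\|\le a\sqrt q/2+2\sqrt q+2\le a\sqrt q .$$
This places $(x,w)$ in $R_0=[-a,a]\times[-Ba,Ba]$. The left side of (5) is therefore at most $2\int_{R_0}F/\int F$. On $R_0$, unimodality gives
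$$F\le F_0=g_1\{(K-2)a\}^qg_B(0)^{q+m}.$$

Let $R_1$ and $R_2$ be the squares of half-width $1/(K+1)$ centred at $(-Ka,a)$ and $(-Ka,0)$. On $R_1$ we have $|x+Kw|\le1$, $w^2\le2a^2$ and $|w+Bz_j|\le2a$. On $R_2$ we have $|x+Kw|\le2Ka$ and $(q+m)w^2\le q$. The Gaussian lower bounds on $g_1$ and $g_B$, the inequality $(u+v)^2/2\le u^2+v^2$, and $\|z\|^2\le4q$ now give
$$
\begin{aligned}
F&\ge g_1(0)^qg_B(2a)^{q+m}e^{-8q}=F_0\,e^{(\Gamma-8)q-mL}&&\text{on }R_1,\\
F&\ge g_1(0)^qg_B(0)^{q+m}e^{-8q-4mK^2a^2}=F_0\,e^{(\Gamma-8)q+qL-4mK^2a^2}&&\text{on }R_2.
\end{aligned}
$$
The area of $R_0$ is $B(K+1)^2a^2$ times that of either square, which proves (5). ∎

Since $z$ has at most $3q+2$ entries, $\mathrm{pr}(\mathcal E)\to1$ whenever $B$ is fixed, $q\to\infty$ and $a^2/\log q\to\infty$.

*Proof of Theorem 1.* Conditions (C1)–(C3) imply $\kappa\to0$, $q\to\infty$, $q=o\{\min(n,p)\}$ and $q\log p=o(n)$. Set
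$$
K=5,\quad B=4e^{11},\quad m=\lceil14K^2B^2\kappa^2q\rceil,\quad a=\frac{q}{2Km},\quad N=\Big\lceil\frac{q}{4\kappa^4}\Big\rceil .
$$
For large $n$ we have $m\le15K^2B^2\kappa^2q\le q$, and so
$$(30K^3B^2\kappa^2)^{-1}\le a\le\min\{q,(K\kappa^2)^{-1}\}.$$
In particular $a\gtrsim\log p$, and $\mathrm{pr}(\mathcal E)\to1$.

Let $A$ be block diagonal with blocks $A_1$, $A_2=I_N/B$ and $A_3$. For large $n$, the first two blocks use at most half of the rows and half of the columns. Choose $A_3$ to fill the rest, with all its $2q$-column submatrices having singular values in $[1/2,1]$. Such a matrix exists once its number of rows exceeds a universal multiple of $q\log p$ (Baraniuk et al., 2008, Theorem 5.2). By Lemma 2(i), $X=\sqrt nA\in\mathcal X(q,\kappa)$.

Let $\theta^0$ equal $Ka$ on $S$ and zero elsewhere. Then $\|\theta^0\|^2\le q/\kappa^4\le n$, so $\|\beta^0\|\le\sigma$. For each $\mu$ the posterior factorizes over the three blocks. We distinguish two cases.

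Suppose first that $g_1(0)\ge Bg_B(0)/2$. Since $g_B=g_1*N(0,B^2-1)$ and $a\ge B$ for large $n$, unimodality gives $g_B(2a)\ge g_1(3a)/2$. Hence $\Gamma\ge\log(B/4)=11$. Also $4mK^2a^2=q^2/m$. The minimum in (5) is therefore at most $q$: use its first argument if $L\le q/m$ and its second otherwise. On $\mathcal E$, for all $n$ beyond a value not depending on $\mu$,
$$
\Pi_\mu(\|\theta-\theta^0\|^2\le a^2q/4\mid Y)\le72Bq^2e^{-2q}\le e^{-q}.
$$

Suppose instead that $g_1(0)<Bg_B(0)/2$, that is,
$$\int e^{-x^2/2}\mu(dx)<\tfrac12\int e^{-x^2/(2B^2)}\mu(dx).$$
The probability distribution $\tilde\mu(dx)\propto e^{-x^2/(2B^2)}\mu(dx)$ then satisfies $\int e^{-x^2/2}\tilde\mu(dx)\le1/2$. For $j$ in the second block, symmetry gives
$$
E(e^{-\theta_j^2/2}\mid Y)=\frac{\int e^{-x^2/2}\cosh(Y_jx/B)\,\tilde\mu(dx)}{\int\cosh(Y_jx/B)\,\tilde\mu(dx)}\le\frac12 ,
$$
because a decreasing and an increasing function of $|x|$ have nonpositive covariance. These $N$ coordinates are independent under the posterior, and their true values are zero. Since $N/q\to\infty$, Markov's inequality gives, for every $Y$ and large $n$,
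$$
\Pi_\mu(\|\theta-\theta^0\|^2\le N\mid Y)\le(e^{1/2}/2)^N\le e^{-q}.
$$

Both $a^2q/4$ and $N$ exceed a universal positive multiple of $q/\kappa^4$, which proves the theorem. ∎

*Proof of Theorem 2.* Take $B=1$ and $a=(n/q)^{1/2}$. Then $a^2/\log q\to\infty$ and $\log a=o(q)$. The scales in (ii) satisfy $n^{1/2-\nu}/\sigma\le\tau\le a$. With $\phi$ the standard normal density, (2) and unimodality give, for $K\ge10$,
$$
\begin{aligned}
g_1(2a)&\ge\max\Big\{\tfrac12c_1\tau^\alpha(3a)^{-\alpha-1},\ \phi(3a)\int_{-1}^1f\Big\},\\
g_1\{(K-2)a\}&\le c_2\tau^\alpha\{(K-2)a/2\}^{-\alpha-1}+\phi\{(K-2)a/2\}.
\end{aligned}
$$
Fix $K$ large, depending only on $f$. Then $\Gamma\ge11$ for all these scales. The first inequality also gives $L\le C_0\log n$, for a constant $C_0$ not depending on $s$. Put $m=\lfloor q/(C_0\log n)\rfloor$, so that $mL\le q$ and $m\asymp q/\log n\to\infty$.

Let $A$ be block diagonal with blocks $A_1$ and $I_{p-2q-m}$, with zero rows appended. Let $\theta^0$ equal $Ka$ on $S$ and zero elsewhere, so that $\|\beta^0\|=K\sigma$. Lemma 2(i) gives $X\in\mathcal X\{q,(c/\log n)^{1/2}\}$. Since $a\sqrt q/2=\sqrt n/2$, part (ii) follows from (5).

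For part (i), $I-A_1^TA_1$ has rank at most two because $D$ is an isometry. From (4), (6) and $x^2\le2(x+Kw)^2+2K^2w^2$, every $u$ satisfies $\|u\|^2\le C(q/m+a^2)\|A_1u\|^2$, with $C$ depending only on $K$. Therefore
$$\mathrm{tr}\{(X^TX)^{-1}\}\le\{p+2C(q/m+n/q)\}/n\to0 .$$
The mean squared error of least squares is $\sigma^2$ times this trace. ∎

For Theorem 3 we must bound the Occam factor of every false representation. The obvious bound is $\kappa^{-q}$, and it is too large to give the sharp threshold. The next lemma replaces it by $\exp(5m/\kappa^2)$, where $m$ is the number of extra columns. Its greedy proof is in the spirit of restricted invertibility arguments (Spielman & Srivastava, 2012). Blekherman et al. (2022) study related constraints that principal submatrices impose on a spectrum.

**Lemma 3.** *Let $\sqrt nA\in\mathcal X(q,\kappa)$. Suppose that $v$ is supported in a set $J$ with $|J|\le2q+m$, and that $\|Av\|<\kappa\|v\|/2$. Then $q\le10m/\kappa^2$, and every $T\subset J$ with $|T|=q$ satisfies $\det(A_T^TA_T)^{-1/2}\le\exp(5m/\kappa^2)$.*

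*Proof.* Assume $\|v\|=1$. By (1), $|J|>2q$. Take a normal vector indexed by $J$ with covariance $\Sigma_0=\kappa^2(A_J^TA_J+\kappa^2I)^{-1}\preceq I$. Then
$$v^T\Sigma_0v\ge(v^T\Sigma_0^{-1}v)^{-1}\ge4/5 .$$
Conditioning on all coordinates outside a set $J'\subset J$ leaves covariance $\kappa^2(A_{J'}^TA_{J'}+\kappa^2I)^{-1}$ on $J'$ and zero elsewhere.

Condition on one coordinate at a time, and let $\Sigma_i\preceq I$ be the covariance after $i$ steps. Conditioning next on coordinate $j$ lowers the trace by $(\Sigma_i^2)_{jj}/(\Sigma_i)_{jj}\le1$. It lowers $v^T\Sigma_iv$ by $(\Sigma_iv)_j^2/(\Sigma_i)_{jj}$. Choose the remaining coordinate that minimizes this last ratio, which is then at most $\|\Sigma_iv\|^2/\mathrm{tr}\,\Sigma_i\le1/\mathrm{tr}\,\Sigma_i$.

After at most $m$ steps, $2q$ coordinates remain, and by (1) the covariance is at most $I/2$. Thus either $\mathrm{tr}\,\Sigma_0\le m$ or $4/5-1/2\le m/(\mathrm{tr}\,\Sigma_0-m)$. In both cases $\mathrm{tr}\,\Sigma_0\le5m$.

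Let $G=A_T^TA_T$, so that $\kappa^2I\preceq G\preceq I$. Conditioning on $J\setminus T$ cannot increase the trace, so
$$
q\le\mathrm{tr}\,G^{-1}\le2\,\mathrm{tr}(G+\kappa^2I)^{-1}\le10m/\kappa^2 .
$$
Finally, $\det G^{-1}\le\exp(\mathrm{tr}\,G^{-1})$. ∎

*Proof of Theorem 3.* We sum fractional moments of likelihood ratios over a partition, a device that goes back at least to Walker (2004). Constants $C,c,c_0$ depend only on $f$ and $\gamma$. We choose large constants $M_0$ and $M_1$ in terms of these, and choose $M$ last. The assumptions give $\log p\le2\ell$, $\ell\ge M$ and $\kappa^{-2}\le\ell/M$.

Fix $t\in(0,1)$ such that $\delta=t\alpha-\gamma>0$ and $b=t(\alpha+1)>1$. Put $\omega=\tau^{t\alpha}$, so that $p\omega\le e^{-\delta\ell}$. Define
$$
H^2=M_0q\Big\{\frac{\ell}{\kappa^2}+\frac{(\log p)^2}{\ell\kappa^4}\Big\},\qquad\psi(r)=r\min\{r,(q\ell)^{1/2}\}.
$$

Partition $\mathbb R^p$ into the cubes $k+[-1/2,1/2)^p$, $k\in\mathbb Z^p$. Let $\pi_k$ be the prior probability of cube $k$. Let $Z_k$ be the likelihood ratio against $\theta^0$, averaged over the prior conditioned on that cube. The cube containing $\theta^0$ has a $q$-sparse index $k^0$. Write $|k|_0$ for the number of nonzero entries of $k$, and set
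$$v=k-k^0,\qquad r_k=\|Av\|,\qquad m_k=(|k|_0-q)_+ .$$
Expectation under $\theta^0$ is denoted by $E_0$.

*Step 1: likelihood ratios.* We show that
$$
E_0Z_k^t\le\exp\{-c_0\psi(r_k)+q+m_k\sqrt\ell\},\qquad E_0Z_{k^0}^{-t}\le e^{Cq}. \tag{7}
$$
Splitting at $|\theta_j|=\ell^{-1/2}$ and using (2), we have under the prior
$$
E\big(\theta_j^2e^{\sqrt\ell|\theta_j|}\ \big|\ |\theta_j|\le1/2\big)\le CE|\theta_j|^\gamma+Ce^{\sqrt\ell}(\tau\sqrt\ell)^\alpha\le C\tau^\gamma\le C/p. \tag{8}
$$

If $r_k=0$, the first bound in (7) is Jensen's inequality. Otherwise let $\zeta=Av/r_k$, $h=A^T\zeta$ and $U=\zeta^T(Y-A\theta^0)$. Under $\theta^0$, $U$ is standard normal. If instead $\theta$ is drawn from cube $k$ and $Y$ is generated from $\theta$, then
$$U=r_k+h^T(k^0-\theta^0)+h^T(\theta-k)+N(0,1).$$
By (1), any $q$ entries of $h$ have Euclidean norm at most one. Hence $|h_j|\le q^{-1/2}$ outside the set $J$ of its $q$ largest entries in absolute value. The term $h^T(k^0-\theta^0)$ and the part of $h^T(\theta-k)$ on $J\cup\mathrm{supp}(k)$ together have absolute value at most $2\sqrt q+m_k/\sqrt q$.

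The remaining $\theta_j$ are independent and symmetric. For $0\le\lambda\le(q\ell)^{1/2}$ they satisfy $E\exp(-\lambda h_j\theta_j)\le1+C\lambda^2/p$, by (8) and $\cosh x\le1+x^2e^{|x|}$. Thus
$$
E_0(Z_ke^{-\lambda U})\le\exp(-\lambda r_k+C\lambda^2+q+m_k\sqrt\ell).
$$
Hölder's inequality gives
$$
E_0Z_k^t\le\{E_0(Z_ke^{-\lambda U})\}^t\{E_0e^{t\lambda U/(1-t)}\}^{1-t}\le\exp(-t\lambda r_k+C\lambda^2+q+m_k\sqrt\ell).
$$
Taking $\lambda$ to be a small multiple of $\min\{r_k,(q\ell)^{1/2}\}$ proves the first bound.

For the second, let $\bar u$ be the prior mean of $\theta-\theta^0$ on cube $k^0$. It is supported on $\mathrm{supp}(\theta^0)$ and its entries are bounded by one, so $\|A\bar u\|^2\le q$. On this cube, independence and (8) give $E\|A(\theta-\theta^0)\|^2\le q+\sum_j\mathrm{var}(\theta_j)\le Cq$. By Jensen's inequality, $\log Z_{k^0}\ge z^TA\bar u-Cq$, and the second bound follows.

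For any set $\mathcal K$ of cubes, we now use $\min(1,x)\le x^{t/2}$, the Cauchy–Schwarz inequality and subadditivity of $x^t$ to obtain
$$
E_0\Pi(\mathcal K\mid Y)\le e^{Cq}\,\Xi(\mathcal K)^{1/2},\qquad\Xi(\mathcal K)=\sum_{k\in\mathcal K}(\pi_k/\pi_{k^0})^tE_0Z_k^t. \tag{9}
$$

*Step 2: prior ratios.* Write $\langle x\rangle=\max(1,|x|)$. By (2), the prior mass of the unit interval centred at an integer $i\ne0$, divided by that of the interval centred at zero, is of exact order $\tau^\alpha|i|^{-\alpha-1}$. Hence
$$
(\pi_k/\pi_{k^0})^t\le C^{|k|_0+q}\,\omega^{|k|_0-q}\prod_j\big(\langle k_j^0\rangle/\langle k_j\rangle\big)^b. \tag{10}
$$
Take $S\supset\mathrm{supp}(k^0)$ with $|S|=q$. On $S$ we have $\langle k_j^0\rangle/\langle k_j\rangle\le1+|v_j|$, and $\prod_{j\in S}(1+|v_j|)\le(1+\|v\|/\sqrt q)^q$. The number of nonzero entries of $k$ outside $S$ lies between $m_k$ and $|k|_0$. Summing (10) coordinate by coordinate therefore gives
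$$
\sum_k\Big(\frac{\pi_k}{\pi_{k^0}}\Big)^t\frac{e^{m_k\sqrt\ell}}{(1+\|v\|/\sqrt q)^{2bq}}\le\Big\{\frac C\omega\sum_{i\in\mathbb Z}(1+|i|)^{-b}\Big\}^q(1+C\omega e^{\sqrt\ell})^p\le e^{Cq\ell}. \tag{11}
$$

*Step 3: distant cubes that fit poorly.* Let $\mathcal K_1=\{k:\|v\|>H,\ r_k\ge\kappa\|v\|/2\}$. For such $k$, put $x=\kappa\|v\|/(q\ell)^{1/2}\ge\sqrt{M_0}\ge2$. Then $\psi(r_k)\ge xq\ell/2$, while
$$2bq\log(1+\|v\|/\sqrt q)\le2bq\log(1+x\ell)\le c_0xq\ell/4$$
because $x\ell$ is large. By (7) and (11), for large $M_0$,
$$
\Xi(\mathcal K_1)\le\exp(Cq\ell-c_0\sqrt{M_0}\,q\ell/4)\le e^{-q\ell}. \tag{12}
$$

*Step 4: the other distant cubes.* Let $\mathcal K_2=\{k:\|v\|>H,\ r_k<\kappa\|v\|/2\}$. Take $k\in\mathcal K_2$ and write $m=m_k$. Lemma 3, with $J=\mathrm{supp}(k)\cup\mathrm{supp}(k^0)$, gives
$$m\ge m_0=\max(1,\kappa^2q/10).$$
In particular, any factor $e^{Cq}$ can be absorbed into $e^{Cm/\kappa^2}$.

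Write $k=u+w$, where $u$ keeps the $q$ entries largest in absolute value, with ties broken by index, and $w$ keeps the other $m$ nonzero entries. Let $R\ge1$ be the smallest nonzero $|u_j|$, and put $V=R\{m(1+m/q)\}^{1/2}$. Then $\|w\|\le V$. Splitting $w$ into $\lceil m/q\rceil$ pieces that are $q$-sparse shows that $\|Aw\|\le V$ as well. Applying (1) to $u-k^0$ gives $\kappa\|v\|\le r_k+2V$. Hence
$$
\|v\|\le4V/\kappa,\qquad\|u-k^0\|\le5V/\kappa. \tag{13}
$$

Match the $q$ largest absolute entries of $k^0$ with those of $u$ in decreasing order. Sorting absolute values does not increase Euclidean distance, so
$$
\frac{\prod_j\langle k_j^0\rangle}{\prod_j\langle u_j\rangle}\le\exp\Big(\frac{\sqrt q\,\|u-k^0\|}{R}\Big)\le\exp\Big[\frac{5\{m(q+m)\}^{1/2}}{\kappa}\Big]\le e^{Cm/\kappa^2}.
$$
By (7) and (10), the contribution of $k$ to $\Xi(\mathcal K_2)$ is therefore at most
$$
e^{Cm/\kappa^2+m\sqrt\ell}\,\omega^m\,e^{-c_0\psi(r_k)}\prod_{j:w_j\ne0}|w_j|^{-b}. \tag{14}
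$$

Fix $w$, and let $\mathcal V_w$ be the set of $u$ that occur with it in this decomposition. We claim that
$$
\sum_{u\in\mathcal V_w}e^{-c_0\psi(r_{u+w})}\le\exp(Cm/\kappa^2+\delta m\ell/4). \tag{15}
$$
Half of the exponent will control the sum over values on a given support, and the other half the sum over supports.

Let $T$ be a support occurring in $\mathcal V_w$. We have $\psi(r)\ge r\sqrt q-q$. Moving $u$ within the unit cube centred at it in $\mathbb R^T$ changes $\|A(u+w-k^0)\|$ by at most $\sqrt q/2$. Compare the lattice sum with an integral, project on the range of $A_T$, and change variables. This gives
$$
\sum_{u\in\mathbb Z^T}e^{-c_0\psi(r_{u+w})/2}\le e^{Cq}\det(A_T^TA_T)^{-1/2}\int_{\mathbb R^q}e^{-c_0\sqrt q\|x\|/2}dx\le e^{Cm/\kappa^2}. \tag{16}
$$
The last inequality uses Lemma 3 and the bound $(4/c_0)^q$ on the integral, which follows from $\sqrt q\|x\|\ge\|x\|_1$.

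If $m\ge4q\log p/(\delta\ell)$, there are at most $p^q\le e^{\delta m\ell/4}$ supports, and (16) proves (15).

Otherwise $m<4q\log p/(\delta\ell)\le8q/\delta$. Then (13) and $\|v\|>H$ imply that every $u\in\mathcal V_w$ has
$$\kappa^2R^2\ge c\kappa^4H^2/m\ge cM_0\log p .$$
Let $u^*$ minimize $r_{u+w}$ over $\mathcal V_w$. A minimizer exists because, by (1), only finitely many $u$ give a value below any fixed bound. If $u\in\mathcal V_w$ has exactly $i$ nonzero entries outside $\mathrm{supp}(u^*)$, then
$$2r_{u+w}\ge\|A(u-u^*)\|\ge\kappa R\sqrt i .$$
Since also $q\ell\ge(i\log p)/2$, we get $c_0\psi(r_{u+w})/2\ge3i\log p$ for large $M_0$. There are at most $(qp)^i\le p^{2i}$ such supports. By (16), the sum in (15) is at most $e^{Cm/\kappa^2}\sum_{i\ge0}p^{-i}$, which proves the claim.

The sum of $\prod_{j:w_j\ne0}|w_j|^{-b}$ over integer vectors with $m$ nonzero entries is at most $(Cp)^m$. Combining (14), (15) and $p\omega\le e^{-\delta\ell}$, we obtain for large $M$
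$$
\Xi(\mathcal K_2)\le\sum_{m\ge m_0}\exp\{m(C/\kappa^2+\sqrt\ell-3\delta\ell/4)\}\le2e^{-\delta\ell m_0/2}. \tag{17}
$$

*Step 5: nearby cubes.* In each cube with $\|v\|\le H$, call $\theta$ exceptional if $\sum_{j:k_j=0}\theta_j^2>M_1q\ell$. By (8) and the exponential Markov inequality, the exceptional part has conditional prior probability at most $Ce^{-M_1q\ell}$. Its contribution $Z_k'$ to $Z_k$ therefore satisfies
$$E_0Z_k'^{\,t}\le(E_0Z_k')^t\le Ce^{-tM_1q\ell}.$$
Also $H^2/q\le5M_0\ell^3$, so $(1+H/\sqrt q)^{2bq}\le e^{q\ell}$ for large $M$. Inequality (9) holds for the exceptional set with $Z_k'$ in place of $Z_k$. By (11), the resulting sum is at most $e^{-q\ell}$ for large $M_1$.

Any other point of these cubes satisfies $\|\theta-k\|^2\le M_1q\ell+|k|_0/4$, where $|k|_0\le q+\|v\|^2$. Since $\|k^0-\theta^0\|^2\le q/4$ and $q\ell\le H^2$, such a point has $\|\theta-\theta^0\|^2\le CM_1H^2$. Together with (9), (12) and (17), this gives
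$$
E_0\Pi(\|\theta-\theta^0\|^2>CM_1H^2\mid Y)\le2e^{Cq}\big(e^{-q\ell/2}+e^{-\delta\ell m_0/4}\big).
$$
Finally, $(1+\kappa^2q)/11\le m_0\le q\le10m_0\ell/M$. Taking $M$ large proves the theorem. ∎

*Proof of Corollary 1.* Fix any admissible $\gamma$. If $\ell=M/\kappa^2$ and $\kappa\le1/\log p$, then $\ell\ge M(\log p)^2$, so $p\tau^\gamma\le1$ for large $p$. The expression in braces in Theorem 3 is at most $(M+1/M)\kappa^{-4}$. This gives the rate and the sufficiency of $n\kappa^4/q\to\infty$. Optimality is Theorem 1.

For necessity, suppose that $n\kappa^4/q$ is bounded along a subsequence, and put $\kappa'=\max\{\kappa,(q/n)^{1/4}\}$. The stated ranges imply (C1)–(C3) for $\kappa'$. Moreover $\mathcal X(q,\kappa')\subset\mathcal X(q,\kappa)$, and $q/(n\kappa'^4)$ is bounded away from zero along the subsequence. Theorem 1 then gives inconsistency. ∎

*Proof of Corollary 2.* Theorem 2 gives the negative assertion. For the positive one, take $\gamma=2$. The scale (3) with $\rho\ge1$ has $p\tau^2\to0$ and $\ell\asymp\log n$, so $\kappa^2\ell\ge M$ if $c^*$ is large. The squared radius in Theorem 3 is then $O\{q(\log n)^3/n\}=o(1)$. The expected posterior mass outside it is at most $e^{-cMq}$. This is summable in $n$ because $q/\log n\to\infty$, which also gives almost sure convergence. ∎

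## References

Armagan, A., Dunson, D. B., Lee, J., Bajwa, W. U. & Strawn, N. (2013). Posterior consistency in linear models under shrinkage priors. *Biometrika* **100**, 1011–18. arXiv:1104.4135.

Baraniuk, R., Davenport, M., DeVore, R. & Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* **28**, 253–63.

Bhattacharya, A., Dunson, D. B., Pati, D. & Pillai, N. S. (2016). Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671.

Blekherman, G., Dey, S. S., Shu, K. & Sun, S. (2022). Hyperbolic relaxation of $k$-locally positive semidefinite matrices. *SIAM J. Optim.* **32**, 470–90.

Castillo, I., Schmidt-Hieber, J. & van der Vaart, A. W. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43**, 1986–2018.

Gao, C., van der Vaart, A. W. & Zhou, H. H. (2020). A general framework for Bayes structured linear models. *Ann. Statist.* **48**, 2848–78.

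Jiang, B. & Sun, Q. (2019). Bayesian high-dimensional linear regression with generic spike-and-slab priors. arXiv:1912.08993.

Laurent, B. & Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–38.

MacKay, D. J. C. (1992). Bayesian interpolation. *Neural Comput.* **4**, 415–47.

Raskutti, G., Wainwright, M. J. & Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57**, 6976–94.

Song, Q. & Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.* **66**, 409–42.

Spielman, D. A. & Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* **190**, 83–91.

Stephens, M. (2017). False discovery rates: a new deal. *Biostatistics* **18**, 275–94.

Strawn, N., Armagan, A., Saab, R., Carin, L. & Dunson, D. B. (2014). Finite sample posterior concentration in high-dimensional regression. *Inf. Inference* **3**, 103–33.

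Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–43.

Zhang, Y., Wainwright, M. J. & Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* **11**, 752–99.
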